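\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[itemize]{noitemsep}
\setlist[enumerate]{noitemsep}

\newtcolorbox{problemBox}{colback=white,colframe=black,boxrule=0.5pt,arc=2pt,left=4pt,right=4pt,top=4pt,bottom=4pt}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{observation}[definition]{Observation}

\title{Pairwise-Stable Seating Arrangements from Shortlists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each of $n$ agents ranks all the others, with ties allowed. A seating is pairwise-stable if no two agents strictly prefer each other to their best neighbours. Glitzner proved that a stable seating on paths of at most three agents, called a bundle, always exists and can be found in $O(n^2)$ time. Every table size of at least three therefore permits a stable seating. That proof rests on Tan's theory of stable partitions.

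We give a direct proof that uses no earlier result. It consists of a single proposal loop, in which agents are neighbours exactly when they appear on each other's shortlists. Glitzner's two lexicographic table design problems, which are posed relative to a given bundle, are then solved in linear time by counting.

A separate section, which relies only on the Gale--Shapley theorem, recovers the exact component counts of Glitzner's bundle. It also confirms the conjecture that, for strict preferences, this bundle has the fewest three-agent paths.
\end{abstract}

\noindent\textbf{Keywords} Seat arrangement; stable roommates; deferred acceptance; simple proof.

\section{Introduction}

\subsection{Motivation}

Agents with preferences over one another cannot always be split into stable pairs \cite{GS}. Glitzner \cite{G} showed that a little extra room removes the obstacle. If groups may be paths on up to three agents, then one can always ensure that no two agents prefer each other to their best neighbours. Such a \emph{bundle} stays stable when edges are added, so its paths can be assembled into tables, teams or $b$-matchings.

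The bundle in \cite{G} is obtained by cutting up the cycles of a stable partition. The cutting is easy, and the substance lies in Tan's theorem \cite{Tan} that a stable partition exists and can be computed in quadratic time. That theorem settles the {\sc Stable Roommates} problem, which is more than a seating planner asks for. We show that the third seat makes a much shorter argument possible, provided that it is used from the start.

\subsection{Our Contributions}
\label{sec:contributions}

Throughout, preferences are complete and may contain ties unless they are declared strict. An $(r_1,r_2,r_3)$-bundle has $r_i$ paths on $i$ agents. Our central contribution is an elementary proof of the following result of \cite{G}.

\begin{theorem}
\label{thm:bundle}
Every preference system with $n$ agents has a bundle, and one can be found in $O(n^2)$ time.
\end{theorem}

Each agent keeps a shortlist, which is an initial segment of their ranking, and two agents are adjacent when they shortlist each other. Isolated agents lengthen their shortlists. When this creates a component of four, the agent just approached shortens theirs. Stability at the end is automatic, and one potential function gives both termination and the running time.

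The design theorem of \cite{G} concerns the following problems. As in that paper, neighbours in the input bundle must remain neighbours, so optimality is relative to the bundle.

\begin{problemBox}
\textsc{MinTablesMinSeats} and \textsc{MinSeatsMinTables}\\[4pt]
\textbf{Input:} A bundle $B$ on $n\geq1$ agents.\\[2pt]
\textbf{Output:} A stable seating graph that contains $B$ and has $t$ tables of $s$ seats each. The first problem minimises $(t,s)$ lexicographically, and the second minimises $(s,t)$.
\end{problemBox}

\begin{theorem}
\label{thm:main}
{\sc MinTablesMinSeats} and {\sc MinSeatsMinTables} are solvable in $O(n)$ time. The tables produced are paths, and the seating remains stable under any addition of edges. Moreover, for every preference system and every $s\geq3$, there is a stable seating at tables of $s$ seats.
\end{theorem}

This contains \cite[Theorem 1.2]{G}, where a bin-packing dynamic program gives the times $O((n^2+s_*^3)n^2)$ and $O(s_*^3n^2)$ for optimal table size $s_*$. The team and $b$-matching theorems of \cite{G} follow as well (Corollary \ref{cor:teams}). None of these proofs uses an outside result. We do not revisit the NP-hardness results of \cite{G}.

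The bundle theorem is stated in \cite[Theorem 3.6]{G} with additional information: the numbers $r_i$ are read off from a reduced stable partition (defined in Section \ref{sec:counts}). Our proposal loop need not attain these numbers, and Theorem \ref{thm:main} does not need them. We prove this refinement separately, again without assuming Tan's theorem.

\begin{theorem}
\label{thm:counts}
Let $I'$ arise from a preference system $I$ with $n$ agents by breaking ties in any way. Then $I'$ has a reduced stable partition. If any such partition has $f$ fixed points and $k$ odd cycles of length at least $3$, then $f\leq1$, and an $(f,\frac{n-f-3k}{2},k)$-bundle of $I'$, and hence of $I$, can be computed from $I'$ in $O(n^2)$ time. No bundle of $I'$ has $r_3<k$.
\end{theorem}

The last sentence confirms the conjecture on strict preferences in the conclusion of \cite{G}. For even $n$, a bundle with $r_3=0$ is a stable matching, so any algorithm for Theorem \ref{thm:counts} must solve {\sc Stable Roommates}. The algorithm we use for it is a compact version of known ones, and we claim no novelty for that method.

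\subsection{Related Work}

\textbf{Seat arrangement.} The stability notion, bundles, the design problems and the idea of joining bundle components by extra edges are all due to Glitzner \cite{G}, who also surveys other seating models.

\textbf{Stable matching.} Our loop adapts the deferred acceptance algorithm of Gale and Shapley \cite{GS}. Describing an outcome by cut-offs in preference lists is familiar from two-sided markets \cite{Adachi,AL}. For roommates, Tan \cite{Tan} extended Irving's rotation algorithm \cite{Irving} to compute stable partitions. Tan and Hsueh \cite{TH} obtained them in $O(n^3)$ time from proposal sequences, which can cycle and must then be analysed to extract an odd cycle. Aharoni and Fleiner \cite{AF} derived their existence from Scarf's lemma. Dean and Munshi \cite{DM} and Iwama and Miyazaki \cite{IM} approached the non-bipartite problem through rotations in a doubled bipartite instance. Of these methods, that of Tan and Hsueh is closest to our loop. The difference is that we let a pair absorb a newcomer, after which the process cannot cycle.

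\textbf{Near-feasibility.} Dean, Goemans and Immorlica \cite{DGI} allowed limited overfilling in a bipartite proposal algorithm. In non-bipartite markets, changing capacities by one restores stability, as shown by Cs\'aji \cite{Csaji} and by Glitzner and Manlove \cite{GM}. Both start from a fractional stable solution or a generalised stable partition. Glitzner \cite{G2} proved that the least total capacity change is the number of odd cycles of length at least $3$. Our Lemma \ref{lem:lower} is a close relative of that result and of Tan's bound on internally stable matchings \cite{Tan2}.

\subsection{Structure of the Paper}

Section \ref{sec:defs} fixes the terminology. Theorem \ref{thm:bundle} is proved in Section \ref{sec:construct} and Theorem \ref{thm:main} in Section \ref{sec:apps}. Section \ref{sec:counts}, which is independent of these two sections, proves Theorem \ref{thm:counts}. Section \ref{sec:conclusion} concludes.

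\section{Formal Definitions and Preliminary Results}
\label{sec:defs}

\begin{definition}[Preference System]
A \emph{preference system} consists of a set $A$ of $n$ agents and, for each $x\in A$, a weak order $\succsim_x$ on $A\setminus\{x\}$ with strict part $\succ_x$.
\end{definition}

We identify each agent with the seat they occupy.

\begin{definition}[Stability]
A \emph{seating graph} is a simple graph whose vertex set contains $A$. Its other vertices are empty seats and its components are \emph{tables}. An agent $x$ \emph{wants} an agent $y\neq x$ if $y\succ_x z$ for every agent $z$ adjacent to $x$. The graph is \emph{stable} if no two agents want each other.
\end{definition}

Thus an isolated agent wants everyone else, and nobody wants one of their own neighbours. We write $P_i$ for the path on $i$ vertices.

\begin{definition}[Bundle]
An \emph{$(r_1,r_2,r_3)$-bundle} is a stable seating graph with vertex set $A$ whose components are $r_1$ copies of $P_1$, $r_2$ copies of $P_2$ and $r_3$ copies of $P_3$.
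\end{definition}

The next three facts also appear in \cite{G}.

\begin{observation}
\label{obs}
(a) Adding edges or empty seats preserves stability. (b) A graph that is stable after ties are broken is stable for the original preferences. (c) Every bundle has $r_1\leq1$.
\end{observation}
\begin{proof}
If $x$ wants $y$ after the additions, then $x$ wanted $y$ before. If $x$ wants $y$ before ties are broken, then $x$ wants $y$ afterwards. Two isolated agents want each other.
\end{proof}

\section{Constructing Stable Subgraphs}
\label{sec:construct}

By Observation \ref{obs}(b), we may break ties in $O(n^2)$ time and assume strict preferences.

\subsection{Introducing Shortlists}

A \emph{shortlist} $L(x)$ is an initial segment of the ranking of $x$. It is \emph{full} if it contains all $n-1$ other agents. Given a shortlist for each agent, the \emph{mutual graph} on $A$ joins $x$ and $y$ exactly when $y\in L(x)$ and $x\in L(y)$.

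\begin{lemma}
\label{lem:stable}
If every isolated agent has a full shortlist, then the mutual graph is stable.
\end{lemma}
\begin{proof}
If $x$ wants $y$, then $y\in L(x)$, since $L(x)$ is full or contains a neighbour ranked below $y$. Two agents who want each other would therefore be neighbours, which is impossible.
\end{proof}

\subsection{Computation of Bundles}

It remains to meet the hypothesis of Lemma \ref{lem:stable} while keeping components small. In Algorithm \ref{alg}, $G$ always denotes the mutual graph of the current shortlists. We call an iteration of the while loop a \emph{round}.

\begin{algorithm}[!htb]
\begin{algorithmic}[1]
\State $L(x)\gets\varnothing$ for all $x\in A$
\While{some agent $x$ is isolated in $G$ and $L(x)$ is not full}
    \State append to $L(x)$ the next agent $y$ in the ranking of $x$
    \If{$G$ now has a component with four agents}
        \State delete entries from the end of $L(y)$ until $y$ loses one neighbour (possibly $x$)
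    \EndIf
\EndWhile
\State \Return $G$
\end{algorithmic}
\caption{Builds a bundle from shortlists}
\label{alg}
\end{algorithm}

For example, the rankings $a:b\,c\,d$, \ $b:c\,a\,d$, \ $c:a\,b\,d$ and $d:a\,b\,c$ admit no stable matching. Let $d$ and then $a$ shortlist everyone, which creates the edge $ad$. Next $b$ shortlists $c$ and $a$, creating $ab$. Finally $c$ shortlists $a$, creating a component of four, and $a$ drops $d$. The output is the path $b-a-c$ together with the isolated agent $d$.

\begin{lemma}
\label{lem:small}
After every round, each component of $G$ is a $P_1$, a $P_2$ or a $P_3$.
\end{lemma}
\begin{proof}
This holds initially. Line 3 can only create the edge $xy$, which attaches the isolated agent $x$ as a leaf. If a tree on four vertices results, then line 5 removes one of its edges.
\end{proof}

\begin{lemma}
\label{lem:rounds}
Algorithm \ref{alg} stops after at most $2n(n-1)$ rounds.
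\end{lemma}
\begin{proof}
Number the positions in each ranking $1,\dots,n-1$, best first. Between rounds, put
\[
h(v)=\begin{cases}
|L(v)| & \text{if $v$ is isolated,}\\
\text{the position of $u$ in the ranking of $v$} & \text{if $u$ is the only neighbour of $v$,}\\
0 & \text{if $v$ has two neighbours.}
\end{cases}
\]
The sum $H=\sum_v h(v)$ starts at $0$ and never exceeds $n(n-1)$.

A round affects only $x$, $y$, and the agent $z\neq x$ who loses an edge to $y$, if there is one. The value $h(x)$ rises by one, since $x$ ends up isolated or adjacent only to the new last entry of $L(x)$. The value $h(z)$ does not fall: either it was $0$, or $z$ is now isolated and still has $y\in L(z)$. For $y$ there are three cases.
\begin{enumerate}
\item \emph{$x$ ends up isolated.} Then $G$ is as before. So is $h(y)$, because $L(y)$ is shortened only if $y$ was in a $P_3$.
\item \emph{$x$ ends up adjacent to $y$, and $y$ had two neighbours.} Then $x$ replaces the leaf $z$. Both $h(y)$ and the number of isolated agents are unchanged.
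\item \emph{$x$ ends up adjacent to $y$, and $y$ had at most one neighbour.} Then nobody becomes isolated, because $z$, if it exists, was the middle of a $P_3$. So the number of isolated agents falls.
\end{enumerate}
The third case thus occurs at most $n$ times, and each time $h(y)$ falls by at most $n-1$. After $T$ rounds we therefore have $T-n(n-1)\leq H\leq n(n-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bundle}]
By Lemmas \ref{lem:stable}--\ref{lem:rounds}, Algorithm \ref{alg} returns a bundle after $O(n^2)$ rounds. Store the table of positions, the shortlist lengths, the edges of $G$, and a list of the isolated agents whose shortlists are not full. A round then takes constant time, plus constant time per deleted entry. Each deleted entry was appended in some round, so the total time is $O(n^2)$.
\end{proof}

\section{Applications to Agent Arrangement Problems}
\label{sec:apps}

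\subsection{Designing Seating Graphs}

Both design problems are decided by inspection: the first optimum has one table, and the second has at most three seats per table.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Any bundle components with at most $s$ agents in total can be made into a table $P_s$ by joining them end to end and appending empty seats. By Observation \ref{obs}(a), a seating built in this way is stable, and remains so under further additions of edges. For $s\geq3$, take a bundle from Theorem \ref{thm:bundle} and give each component its own table. This proves the existence statement.

For {\sc MinTablesMinSeats}, join all components of $B$ into one $P_n$. One table is the least possible, and a single table needs $n$ seats.

For {\sc MinSeatsMinTables}, each component of $B$ must lie within one table. The least table size $s_*$ is therefore the size of the largest component, so $s_*\leq3$. The $r_2+r_3$ components with at least two agents need separate tables. At most one isolated agent remains, by Observation \ref{obs}(c). One of those tables has a spare seat for this agent exactly when $s_*=3$ and $r_2>0$. Otherwise the agent needs one more table.

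Both constructions take $O(n)$ time.
\end{proof}

\subsection{Teams and $b$-Matchings}

A \emph{team} is a table that is a clique. Given capacities $b(x)$, a \emph{$b$-matching} is a simple graph on $A$ in which each $x$ has degree at most $b(x)$. The following covers Theorems 1.3 and 1.4 of \cite{G}.

\begin{corollary}
\label{cor:teams}
Theorem \ref{thm:main} holds with teams in place of paths and $O(n^2)$ in place of $O(n)$. If $b(x)\geq2$ for all $x$, then a maximal $b$-matching that is stable and contains a given bundle can be found in $O(n^2)$ time.
\end{corollary}
\begin{proof}
Complete each table above to a clique. The lower bounds did not depend on the shape of the tables. For the second claim, the bundle is itself a $b$-matching. Scan all non-adjacent pairs once and add each pair whose members both have spare capacity. Observation \ref{obs}(a) gives stability in both cases.
\end{proof}

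\section{Exact Component Counts}
\label{sec:counts}

In this section preferences are strict, and each agent is appended to the bottom of their own ranking. For a permutation $\Pi$ of $A$, write $p=\Pi^{-1}$. Following Tan \cite{Tan}, $\Pi$ is a \emph{stable partition} if
\begin{enumerate}
\item[(T1)] $\Pi(x)\succsim_x p(x)$ for all $x$, and
\item[(T2)] there are no $x,y$ with $y\succ_x p(x)$ and $x\succ_y p(y)$.
\end{enumerate}
It is \emph{reduced} if all its even cycles have length $2$. Call a cycle \emph{long} if its length is at least $3$. The preference in T1 is strict exactly on long cycles.

\subsection{Bundles and Odd Cycles}

The first lemma is the cutting construction of \cite{G}.

\begin{lemma}
\label{lem:cut}
A reduced stable partition with $f$ fixed points and $k$ long odd cycles yields an $(f,\frac{n-f-3k}{2},k)$-bundle in $O(n)$ time.
\end{lemma}
\begin{proof}
Turn each fixed point into a $P_1$ and each transposition into a $P_2$. Cut each long cycle into paths of consecutive agents, one with three agents and the rest with two. Every agent $x$ is fixed or is adjacent to $p(x)$ or $\Pi(x)$. By T1, $x$ wants $y$ only if $y\succ_x p(x)$, so T2 gives stability.
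\end{proof}

For the converse we discard one end of each $P_3$, as in \cite{G}, and then count in two ways.

\begin{lemma}
\label{lem:lower}
If a stable partition has $k$ long odd cycles, then every bundle has $r_3\geq k$.
\end{lemma}
\begin{proof}
Let $U$ contain, from each $P_3$, the end that the middle agent likes less. For $x\notin U$, let $\mu(x)$ be the best neighbour of $x$, or $x$ itself if $x$ is isolated. Then $\mu$ is an involution of $A\setminus U$. Put
\[
c(x)=\begin{cases}
1 & \text{if $x\in U$ or $\mu(x)\succ_x p(x)$,}\\
0 & \text{if $x\notin U$ and $\mu(x)=p(x)=\Pi(x)$,}\\
-1 & \text{otherwise.}
\end{cases}
\]
Suppose $x\notin U$ and $c(x)=1$, and let $y=\mu(x)$. Then $c(y)=1$ would violate T2, and $c(y)=0$ would give $y=p(x)$. So $c(y)=-1$. Summing over the orbits of $\mu$ gives $\sum_{x\in A}c(x)\leq|U|=r_3$.

Now suppose $c(y)=-1$, and let $x=p(y)$. We claim that $c(x)=1$, and may assume $x\notin U$. If $\mu(y)=x$, then the cycle of $y$ is long, so $\mu(x)=\Pi(x)\succ_x p(x)$. Otherwise $y$ wants $x$ and $\mu(x)\neq y$, so stability gives $\mu(x)\succ_x y\succsim_x p(x)$. This proves the claim. Hence $c$ has a non-negative sum on each cycle of $\Pi$. On a long odd cycle all values are $\pm1$, so the sum is at least $1$. Thus $\sum_{x\in A}c(x)\geq k$.
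\end{proof}

\subsection{Computing an Optimal Bundle}

We use the Gale--Shapley theorem \cite{GS,GI}: for $n$ men and $n$ women with strict complete preferences, one can find in $O(n^2)$ time a stable marriage that every man weakly prefers to every other stable marriage. The next proof carries out the rotation method of Irving and Tan \cite{Irving,Tan} in the doubled instance of \cite{DM,IM}, with the stack implementation of \cite{GI}.

\begin{lemma}
\label{lem:tan}
A reduced stable partition exists and can be found in $O(n^2)$ time.
\end{lemma}
\begin{proof}
Let $C(x)=\{y: x\succ_y p(y)\}$. We maintain a permutation $\Pi$ satisfying T1 and
\begin{enumerate}
\item[(S)] $\Pi(x)\succsim_x y$ for all $x\in A$ and $y\in C(x)$.
\end{enumerate}
Condition S says that $\Pi$ is a stable marriage between two copies of $A$. By symmetry $\Pi^{-1}$ is then one too. So the man-optimal marriage satisfies T1, and we start from it.

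Call $x$ \emph{unsettled} if $y\succ_x p(x)$ for some $y\in C(x)$, that is, if $x$ belongs to a pair violating T2. We will \emph{freeze} certain odd cycles that have no unsettled member. An agent is \emph{active} if their cycle is long and not frozen. By S, unsettled agents are active. Once nobody is active, $\Pi$ is therefore a reduced stable partition.

\emph{One step.} For active $x$, T1 gives $p(x)\in C(x)$. Let $q(x)$ be the favourite of $x$ in $C(x)$, so that $\Pi(x)\succ_x q(x)\succsim_x p(x)$. The agent $q(x)$ equals $p(x)$ or is unsettled, so it is active, and so is $g(x)=p(q(x))$. Take a cycle $X$ of the map $g$ on the active agents. Let $\Pi'$ equal $q=\Pi\circ g$ on $X$ and $\Pi$ elsewhere. This is a permutation. Its inverse $p'$ satisfies $p'(y)\succ_y p(y)$ on $\Pi(X)$ and equals $p$ elsewhere. Also
\begin{equation}
\label{eq}
\Pi'(x)\succsim_x y\qquad\text{for all $x\in A$ and $y\in C(x)\cup\{p(x)\}$.}
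\end{equation}
Passing to $\Pi'$ only shrinks the sets $C(x)$, so $\Pi'$ satisfies S. If it also satisfies T1, replace $\Pi$ by $\Pi'$. This makes nobody newly unsettled and leaves the cycles of inactive agents intact.

Otherwise, let $F\neq\varnothing$ be the set of agents at which $\Pi'$ violates T1. Take $x\in F$ and $y=p'(x)$. By \eqref{eq}, $y\notin C(x)$, and so $p(y)\succsim_y x=\Pi'(y)\succsim_y p(y)$. Thus $\Pi'(y)=p(y)=x$. As $\Pi(x)=y\neq\Pi'(x)$, we get $x\in X$. Hence $p'(y)\succ_y p(y)=\Pi'(y)$, that is, $y\in F$. We have shown that $F\subseteq X$, that $\Pi(F)=F$, and that $q=p$ on $F$. So $g=p^2$ on $F$, which forces $F=X$. Since $p^2$ is transitive on $X$, the set $X$ is a single odd cycle of $\Pi$. Since $q=p$ on $X$, it has no unsettled member. In this case keep $\Pi$ and freeze $X$.

\emph{Running time.} In each step, every $x\in X$ becomes permanently inactive or sees $\Pi(x)$ get worse. The sizes $|X|$ thus total $O(n^2)$. Given $X$ and $q$, a step costs $O(|X|)$, since only $X\cup\Pi(X)$ is affected. As $C(x)$ only shrinks, one pointer moving down each ranking supplies $q$ in $O(n^2)$ total time.

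To find the cycles, keep a stack of distinct agents $x_1,\dots,x_m$ with $x_{i+1}=g(x_i)$ whenever $i<m$ and $x_i$ is active. If the stack is empty, push an active agent; one scan of $A$ serves all such pushes. If $x_m$ is inactive, pop it. Otherwise push $g(x_m)$, unless it is already some $x_j$. In that case perform a step with $X=\{x_j,\dots,x_m\}$ and pop $X$. The remaining links stay valid: for active $x_i$ with $i+1<j$, the agent $q(x_i)=\Pi(x_{i+1})$ lies outside $\Pi(X)$, so its predecessor is unchanged and it stays in $C(x_i)$. There are $O(n^2)$ pops, and hence $O(n^2)$ pushes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counts}]
Consider any reduced stable partition of $I'$. By Lemmas \ref{lem:cut} and \ref{lem:lower}, $k$ is the minimum of $r_3$ over all bundles of $I'$. Also $f\leq1$ by Observation \ref{obs}(c), and $f\equiv n-k\pmod 2$. So $f$ and $k$ do not depend on the partition. Lemmas \ref{lem:tan} and \ref{lem:cut} now produce the required bundle of $I'$ in $O(n^2)$ time, and it is a bundle of $I$ by Observation \ref{obs}(b).
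\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For complete preferences, stable seatings at tables of three or more follow from one proposal loop and a count of its rounds. We needed stable partitions only to minimise the number of three-agent paths under strict preferences. It would be interesting to know whether some variant of the shortlist process attains this minimum in quadratic time, as that would give a new algorithm for {\sc Stable Roommates}.

\end{document}
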